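\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\bq}{\bar{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
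\newtheorem{definition}{Definition}

\title{Optimality of Message Passing for Joint Dimensionality Reduction\\with Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings for different types of features often cannot be learned separately. We ask how much information must pass between the feature types in order to learn them jointly. The features are Gaussian, their dimensions and the sample size are of order $n$, the embeddings have an arbitrary bounded prior, and the link is an arbitrary finite-valued one, perturbed by a little noise. Bayes approximate message passing (AMP) exchanges $O(n)$ bits. We prove that no protocol with $o(n^2)$ bits has a smaller asymptotic error, whatever its number of rounds and its local computing power. The conditions are that the fixed point of AMP is stable and that no party can leave it alone. The second condition is not needed if the features are spread over sufficiently many sites. The hard phase of multi-index models, which is conjectural for polynomial time, is therefore an unconditional obstruction for distributed and column-streaming algorithms. For the selection of features that act only through an interaction of strength $\lambda$, the required communication jumps from linear to quadratic at $n/(e\lambda)$ samples in the sparse limit.
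\end{abstract}

\section{Introduction}

Supervised dimensionality reduction (DR) looks for a few linear combinations of the features that retain all the information about a response \cite{Li1991}. When the features come in several types, such as genes and diseases, one wants a separate embedding for each type \cite{Li2010}. Li, Wen, Cheng and Bresler \cite{LWCB} observed that treating each type in isolation can fail. Their joint dimensionality reduction (JDR) method factors a response-weighted cross moment of the two types. It needs a nearly linear number of samples, and it has a sparse variant that selects features.

This leaves open how joint the estimation has to be. If the dimensions and the sample size are of order $n$, pooling the data moves $n^2$ numbers. In the fast variant of \cite{LWCB}, the two sides meet only through $O(n)$ projections. Is anything gained between these extremes, and what accuracy is lost by not pooling?

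Communication bounds for data split by features are known for scalar correlations \cite{HLPS}, for correlation testing \cite{ST}, and for covariance matrices \cite{RYA,TH}. Lower bounds for finding a principal direction are known for linear queries \cite{SER,KW} and for one-pass streams \cite{PX}. These results concern second moments. They do not give the exact error for a nonlinear link or a structured embedding.

A candidate answer comes from approximate message passing (AMP), whose error is given by a recursion called state evolution \cite{Rangan,JM}. When this recursion has several fixed points, AMP may stop far short of the Bayes error. This regime is called the hard phase, and it is conjectured to defeat all noise-tolerant polynomial-time algorithms \cite{Barbier,Aubin}. Optimality of AMP has been proved among first-order methods with a fixed number of iterations \cite{CMW,MWu} and, for rank-one matrix estimation, among polynomials of fixed degree \cite{MWein}. We know of no such result for general communication protocols.

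We show that state evolution limits every protocol with subquadratic communication. Our contributions are the following.
\begin{enumerate}
\item We prove a converse for any fixed number of feature types, any fixed embedding dimension, and any bounded prior (Theorem \ref{thm:converse}). It restricts neither rounds nor computation, and it rests on no conjecture.
\item Under conditions that can be read off the state evolution map, the converse matches AMP. The optimal error is then the same for all budgets between $Cn$ and $cn^2$ bits, up to any prescribed tolerance (Theorem \ref{thm:exact}).
\item We find the sharp sample threshold between linear and quadratic communication for feature selection (Theorem \ref{thm:select}).
\item We deduce that AMP is optimal among column-streaming algorithms whose passes times memory is $o(n^2)$, also for a single feature type (Corollary \ref{cor:stream}).
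\end{enumerate}

The proof builds on the cavity method \cite{Talagrand}, the two-copy argument for Gaussian projections \cite{DF}, and known properties of weak Gaussian observations \cite{Eldan,EM,Verdu}. The usual cavity method needs a deleted row of the data to be independent of the estimate computed without it. A transcript can depend on every row, which destroys this independence. Our main work is to do without it.

\section{Embedding Models for Separately Held Features}\label{sec:model}

There are $K$ feature types and $m$ samples. Party $p\in[K]$ holds $A_p\in\bbR^{m\times n_p}$, whose rows are its feature vectors. All entries are independent $N(0,1)$. The embedding $U_p\in\bbR^{n_p\times r}$ has i.i.d.\ rows with law $\mu_p$, independently of the features and of the other embeddings. The prior $\mu_p$ has compact support, second moment $I_r$, and nonsingular covariance. Let $x_{i,p}\in\bbR^r$ be row $i$ of $A_pU_p/\sqrt{n_p}$. The responses lie in a finite set $\calY$ and are conditionally independent, with
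\[
y_i\sim f(\cdot\mid x_i),\qquad x_i=(x_{i,1},\dots,x_{i,K}).
\]
For $K=2$ this is the separable model of \cite{LWCB}. We let $m\to\infty$ with $m/n_p\to\alpha_p\in(0,\infty)$, and keep everything else fixed. The letter $G$ denotes a fresh standard Gaussian array.

\begin{definition}[Regular Link]
The link is regular if $f(y|x)=\bbE f_0(y|x+\sigma G)$ for some $\sigma>0$ and some measurable conditional distribution $f_0\ge c_0>0$.
\end{definition}

Links are regular throughout. Hence $f\geq c_0$, and the scores $g_p(x,y)=\nabla_{x_p}\log f(y|x)$ are bounded together with all their derivatives.

In a \emph{protocol}, the link, the priors, the responses and a random seed are public. The parties write at most $L$ bits on a public board. The public information determines who writes next, and each bit is any measurable function of that information and the writer's matrix. At the end, party $p$ uses the same data to output $W_p\in\bbR^{n_p\times r}$ with orthonormal columns. We use the subspace error of \cite{LWCB}, $d(U_p,W_p)=\norm{W_p-P_{U_p}W_p}_\rmF$, where $P_{U_p}$ projects onto the range of $U_p$. Since $U_p^TU_p/n_p\to I_r$,
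\begin{align}\label{eq:d}
d(U_p,W_p)^2=r-\norm{W_p^TU_p}_\rmF^2/n_p+o_P(1).
\end{align}

\section{Joint Dimensionality Reduction via Message Passing}\label{sec:main}

A \emph{state} is a tuple $q=(q_1,\dots,q_K)$ of matrices with $0\preceq q_p\preceq I_r$. We identify it with a block diagonal matrix. To a state we attach the experiment
\begin{align}\label{eq:exp}
\Omega\sim N(0,q),\qquad X=\Omega+(I-q)^{1/2}G,\qquad Y\sim f(\cdot|X).
\end{align}
Put $f_q(y|\omega)=\bbE f(y|\omega+(I-q)^{1/2}G)$ and $\hat g_p(\omega,y;q)=\nabla_{\omega_p}\log f_q(y|\omega)$. Then $\hat g_p(\Omega,Y;q)=\bbE[g_p(X,Y)|\Omega,Y]$. For $s\succeq0$ and $u\sim\mu_p$, let $\hat u_p(b;s)$ be the mean of the law proportional to $e^{u^Tb-u^Tsu/2}\mu_p(du)$. This is the posterior mean of $u$ given $b=su+s^{1/2}G$. Define
\[
\Psi_p(q)=\bbE[\hat g_p\hat g_p^T],\qquad M_p(s)=\bbE[\hat u_p\hat u_p^T],\qquad F_p(q)=M_p(\alpha_p\Psi_p(q)).
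\]
These maps are continuous. They preserve the semidefinite order, because a smaller argument corresponds to a degraded observation. The state evolution $q_p^0=M_p(0)$, $q^{t+1}=F(q^t)$ therefore increases to the least fixed point $q^*$ of $F$.

Algorithm \ref{alg:amp} is the standard Bayes AMP, arranged by parties. For linear regression, such an arrangement appears in \cite{MLB}.

\begin{algorithm}
\DontPrintSemicolon
\caption{JDR by Message Passing}\label{alg:amp}
\KwIn{features $A_p$ at party $p$, public responses $\{y_i\}_{i=1}^m$, number of iterations $t_0$}
Set each row of $\hU_p$ to the mean of $\mu_p$, and set $\hG_p=0\in\bbR^{m\times r}$\;
\For{$t=0,\dots,t_0-1$, at each party $p$}{
1. Publish a rounded copy of $A_p\hU_p/\sqrt{n_p}-\hG_p(I_r-q_p^t)$, with rows $\omega_{i,p}$\;
2. Set row $i$ of $\hG_p$ to $\hat g_p(\omega_i,y_i;q^t)$\;
3. Compute $B_p=A_p^T\hG_p/\sqrt{n_p}+\hU_ps_p$, where $s_p=\alpha_p\Psi_p(q^t)$\;
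4. Apply $\hat u_p(\cdot\,;s_p)$ to each row of $B_p$ to obtain the new $\hU_p$\;
}
\KwOut{orthonormal $W_p\in\bbR^{n_p\times r}$ whose range contains that of $\hU_p$}
\end{algorithm}

\textbf{Error Analysis.} The guarantee for this algorithm follows from known results.

\begin{proposition}\label{pro:amp}
For every $\varepsilon>0$, Algorithm \ref{alg:amp} can be run with $O(m)$ bits so that $d(U_p,W_p)^2\le r-\tr q_p^*+\varepsilon$ for all $p$, with probability tending to one.
\end{proposition}

Our main result is the converse. Write $q_{-p}$ for the components of $q$ other than $q_p$.

\begin{definition}[Barrier]
A state $\bq$ is a barrier if, for every $p$ and every $0\preceq q_p\preceq I_r$,
\[
q_p\preceq F_p(q_p,\bq_{-p})\quad\Longrightarrow\quad q_p\prec\bq_p .
\]
\end{definition}

For $r=1$, this says that $F_p(q_p,\bq_{-p})<q_p$ whenever $q_p\ge\bq_p$. No party can sustain a higher accuracy while the others stay at $\bq$.

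\begin{theorem}\label{thm:converse}
Suppose $\bq$ is a barrier. Then every sequence of protocols with $L=o(m^2)$ satisfies
\[
d(U_p,W_p)^2\ge r-\tr\bq_p-o_P(1)\qquad\text{for all }p.
\]
\end{theorem}

The proof stops the protocol when some party first crosses the barrier. We make the transcript a smooth function of a slightly more informative copy of the data. Its gradient is then nearly orthogonal to each party's remaining uncertainty. This shows that $x_{i,p}$, once its own response is discounted, equals a quantity known to party $p$ plus Gaussian noise. The empirical law of $(x_i,y_i)$ is fixed whatever the protocol does, so deconvolution forces the known quantity to be Gaussian as well. The same argument for columns gives $q_p\preceq F_p(q)$ at the stopping time, which the barrier excludes.

\textbf{The Optimal Error.} Call $q^*$ \emph{stable} if there is a block diagonal $w\succ0$ such that $F(q^*+\theta w)\prec q^*+\theta w$ for all small $\theta>0$. This holds if $F$ has a derivative $D$ at $q^*$ with spectral radius less than one: take $w=\sum_{k\ge0}D^kI$.

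We also consider the case in which the columns of each $A_p$ are divided evenly among $N$ sites. The sites act as separate parties, and each outputs its rows of $W_p$.

\begin{theorem}\label{thm:exact}
Suppose $q^*$ is stable, and let $\varepsilon>0$. Assume one of the following.
\begin{enumerate}
\item[(a)] For each $p$, the only solution of $q_p=F_p(q_p,q^*_{-p})$ is $q_p^*$.
\item[(b)] Each feature type is divided among a fixed number $N\ge N_0$ of sites, where $N_0$ depends only on the model and $\varepsilon$.
\end{enumerate}
Then there are $c,C>0$ with the following properties for all large $m$. Some protocol with $Cm$ bits has $d(U_p,W_p)^2\le r-\tr q^*_p+\varepsilon$, and every protocol with $cm^2$ bits has $d(U_p,W_p)^2\ge r-\tr q^*_p-\varepsilon$. Each statement holds for all $p$ with probability at least $1-\varepsilon$.
\end{theorem}

Neither condition requires $F$ to have a unique fixed point. Pooled data may allow a much smaller error, as the next section shows.

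\section{Feature Selection}\label{sec:select}

Let $K=2$, $r=1$, $n_1=n_2=n$ and $m/n\to\alpha$. Each entry of an embedding equals $\rho^{-1/2}$ with probability $\rho$, and is zero otherwise. Estimating the embedding then amounts to selecting about $\rho n$ active features.

Take $X\sim N(0,I_2)$ and $Y\sim f(\cdot|X)$. The link is \emph{purely joint} if $Y$ is independent of $X_1$ and is also independent of $X_2$. Its interaction strength is
\[
\lambda=\bbE\big[(\bbE[X_1X_2\mid Y])^2\big].
\]
An example with $\lambda>0$ is the noisy bilinear logistic link, given by $f_0(1|x)=c_0+(1-2c_0)/(1+e^{-x_1x_2})$ with $c_0<1/2$.

\begin{theorem}\label{thm:select}
Fix a purely joint link with $\lambda>0$, and fix $\alpha,\varepsilon>0$. For all sufficiently small $\rho$, the following hold for $p=1,2$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha\lambda>1/e$, then $O(n)$ bits give $d(U_p,W_p)^2\le\varepsilon$ with probability tending to one.
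\item[(b)] If $\alpha\lambda<1/e$, then every protocol with $o(n^2)$ bits has $d(U_p,W_p)^2\ge1-e\rho-o_P(1)$.
\item[(c)] Whatever the value of $\alpha\lambda$, $O(n^2)$ bits give $d(U_p,W_p)^2\le\varepsilon$ with probability tending to one.
\end{enumerate}
\end{theorem}

A constant vector already has squared error $1-\rho$. Thus below $n/(e\lambda)$ samples, subquadratic communication achieves almost nothing, although the pooled data nearly determine the active features. The constant $1/e$ is familiar from message passing for hidden cliques and submatrices \cite{DM,HWX}. Here it is a limit for all protocols.

\section{Application to Memory-Limited Computation}

A \emph{column-streaming algorithm} has free access to the responses and reads the columns of $[A_1,\dots,A_K]$ in order, in one or more passes. Only the number of bits that it keeps between columns is limited. Its output is a function of its final memory and the responses.

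\begin{corollary}\label{cor:stream}
Suppose $q^*$ is stable. If the number of passes times the number of memory bits is $o(m^2)$, then $d(U_p,W_p)^2\ge r-\tr q^*_p-o_P(1)$ for all $p$. Without stability, the bound holds with $q^*$ replaced by any state $\bq$ such that $F(\bq)\prec\bq$.
\end{corollary}

Algorithm \ref{alg:amp} approaches the first bound with $O(1)$ passes and $O(m\log m)$ bits. The case $K=1$ is the ordinary multi-index model. A product of $A_p$ or $A_p^T$ with a public unit vector, to inverse polynomial precision, costs the sites $O(m\log m)$ bits. Hence the same bound applies to methods that use $o(m/\log m)$ such rounded products, with unrestricted computation in between. The first-order lower bounds of \cite{CMW,MWu} allow a fixed number of products.

\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs}

Constants $c,C$ do not depend on $m$ and may change from line to line. For a matrix, $\norm{\cdot}$ is the spectral norm.

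\subsection{Proof of Proposition \ref{pro:amp}}

We use the state evolution theorem of \cite{JM}, whose form for matrix-valued regression is given in \cite{TV}. Applied to $[A_1,\dots,A_K]$ and the block diagonal signal formed by the $U_p$, it says the following. Suppose the maps in Steps 2 and 4 are Lipschitz, where the map $h_p$ in Step 2 is viewed as a function of $\omega_i$, $x_i$ and independent noise. Suppose the terms subtracted in Steps 1 and 3 have as coefficients the expected Jacobian of the map in Step 4 and $\alpha_p\bbE[\partial_{\omega_p}h_p]$. Then, at each fixed iteration, empirical laws and their second moments converge in probability:
\begin{itemize}
\item the pairs $(x_{i,p},\omega_{i,p})$ become centered Gaussian, independent over $p$, with the second moments of the rows of $(U_p,\hU_p)$;
\item the rows of $(U_p,B_p)$ become $\big(u,\ \alpha_p\bbE[\partial_{x_p}h_p]u+(\alpha_p\bbE[h_ph_p^T])^{1/2}G\big)$.
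\end{itemize}

Our maps are bounded and Lipschitz in $\omega$ and $b$. On the event $\max_p\norm{A_p}\le C\sqrt m$, perturbations of Frobenius norm $\theta\sqrt m$ in a fixed number of steps therefore change $\hU_p$ by $O(\theta\sqrt m)$. To obtain Lipschitz dependence on $x_i$, generate the indicator vector of $y_i$ by comparing a uniform variable with the cumulative probabilities of $f(\cdot|x_i)$. Replace each comparison by a narrow symmetric ramp, and extend $\hat g_p$ linearly in this vector. Its conditional mean is unchanged, and its mean square change vanishes with the width of the ramp. Adding small independent noise likewise removes any degeneracy of the covariances.

In the limit of these approximations, $\bbE[\partial_{x_p}h_p]=\bbE[\hat g_pg_p^T]=\Psi_p$ and $\bbE[h_ph_p^T]=-\bbE[\partial_{\omega_p}h_p]=\Psi_p$. Also $\bbE[\partial_b\hat u_p]=I_r-M_p$. By induction, $\norm{\hU_p-U_p}_\rmF^2/n_p\to r-\tr q_p^{t}$ after $t$ iterations. Take $t$ large and use \eqref{eq:d}.

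The published matrices have Frobenius norm $O(\sqrt m)$. Rounding their entries to multiples of a small constant, and writing them in signed unary form, takes $O(m)$ bits. The protocol aborts if this budget is exceeded. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

We begin with two general lemmas. The first is known \cite{Eldan,EM,Verdu}.

\begin{lemma}\label{lem:side}
Let $z$ be a bounded random vector, let $\gamma$ be uniform on $[0,\eta]$, and let $Z=\sqrt\gamma z+G$.
\begin{enumerate}
\item[(i)] If $(\gamma,G)$ is independent of $z$ and a $\sigma$-field $\mathcal H$ jointly, then $\bbE\norm{\Cov(z|\mathcal H,\gamma,Z)}_\rmF^2\le\bbE\norm z^2/\eta$.
\item[(ii)] Let $\hat z_\nu$ be the posterior mean given $(\gamma,Z)$, computed from a compactly supported prior $\nu$. If $z\sim\nu'$ is independent of $(\gamma,G)$, then $\bbE\norm{\hat z_{\nu'}-\hat z_\nu}^2\le2D(\nu'\|\nu)/\eta$, where $D$ is relative entropy.
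\end{enumerate}
\end{lemma}
\begin{proof}
Observe $tz+B_t$ for $t\le\eta$, where $B$ is a Brownian motion. The current value is sufficient for $z$. The posterior mean is a martingale whose diffusion matrix is the posterior covariance, so It\^o's isometry gives (i). Under prior $\nu$, the observation is a Brownian motion with drift $\hat z_\nu$. By Girsanov's theorem, the relative entropy between the two observation laws is $\frac12\int_0^\eta\bbE\norm{\hat z_{\nu'}-\hat z_\nu}^2dt$. Data processing gives (ii).
\end{proof}

The second lemma replaces the independence used in the cavity method. All objects in it depend on $m$, except for the constant $\beta_0$.

\begin{lemma}\label{lem:cavity}
Let $\bbP,\bbP'$ be equivalent laws such that $\Lambda=d\bbP/d\bbP'$ has $\limsup_m\bbE'\Lambda^k<\infty$ for every integer $k$. Let $a,z$ be random vectors of equal dimension, and let $\calF=\calG\vee\sigma(a)$. Let $\norm z$ and the scalars $\Theta,H,\beta$ be uniformly bounded, with $H$ and $\beta$ measurable with respect to $\calF$. Assume the following.
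\begin{enumerate}
\item[(i)] Under $\bbP'$ and given $\calG$, the vector $a$ is independent of $(z,\Theta)$ and has density proportional to $e^{-\norm a^2/2}h(a)$. Here $h$ is positive, smooth and bounded, with bounded gradient. Put $s=\nabla\log h(a)$.
\item[(ii)] Under $\bbP$, if $z'$ is a conditionally independent copy of $z$ given $\calF$, then $\ip s{z-z'}$, $\ip z{z'}-\beta$ and $\norm z^2-\beta_0$ tend to zero in $L^2$.
\end{enumerate}
Then, with $w=z-\bbE'[z|\calF]$,
\[
\bbE'\big[\big(e^{\rmi\ip aw}-e^{-(\beta_0-\beta)/2}\big)\Theta H\big]\to0 .
\]
\end{lemma}
\begin{proof}
Consider two copies of the experiment that are conditionally independent given $\calF$. The density of their law under $\bbP'$ with respect to their law under $\bbP$ is
\[
(\Lambda_1\Lambda_2)^{-1}\big/\,\bbE[\Lambda^{-1}|\calF]\ \le\ (\Lambda_1\Lambda_2)^{-1}\,\bbE[\Lambda|\calF].
\]
This is bounded in $L^2$ by H\"older's inequality. So the limits in (ii) hold in $L^1$ under $\bbP'$. Averaging over one or both copies shows that $\ip sw$, $\ip w{w'}$ and $\norm w^2-(\beta_0-\beta)$ tend to zero in $L^1$ under $\bbP'$. By (i), $\bbE'[z|\calF]$ is $\calG$-measurable. Hence $(w,\Theta,w',\Theta')$ is independent of $a$ given $\calG$.

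For a fixed vector $v$, put $\varphi(v)=\bbE'[e^{\rmi\ip av}|\calG]$. Integration by parts gives
\[
\tfrac d{dt}\varphi(tv)=-t\norm v^2\varphi(tv)+\rmi\,\bbE'[\ip sv e^{\rmi t\ip av}|\calG].
\]
Solving this equation on $[0,1]$ yields $|\varphi(v)-e^{-\norm v^2/2}|\le\bbE'[|\ip sv|\,|\,\calG]$. Expand the square below using two copies, and apply this bound with $v=w-w'$, $w$ and $-w'$:
\[
\bbE'\Big|\bbE'\big[(e^{\rmi\ip aw}-e^{-\norm w^2/2})\Theta\,\big|\,\calF\big]\Big|^2
\le C\,\bbE'|\ip sw|+C\,\bbE'\big|e^{-\norm{w-w'}^2/2}-e^{-(\norm w^2+\norm{w'}^2)/2}\big| .
\]
The last expectation is at most $\bbE'|\ip w{w'}|$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Smoothing and Stopping the Protocol}

By fixing the seed and padding, we may assume that the protocol is deterministic and has exactly $L$ bits. Put $\ell=m+L$, $\delta=\ell/m^2$, $\kappa=\delta^{1/4}$ and $\eta=\delta^{1/8}$. Then
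\begin{align}\label{eq:scales}
\eta\to0,\qquad \frac\kappa\eta\to0,\qquad\frac{\delta}{\kappa^2\eta}\to0,\qquad\frac{\log m}{\eta m}\to0 .
\end{align}

\textbf{A more informative copy of the features.} Let $\tA_p,G_p$ be independent standard Gaussian matrices, and put
\[
A_p=\sqrt{1-\kappa}\,\tA_p+\sqrt\kappa\,G_p .
\]
Define $\tx_i$ from the $\tA_p$ as $x_i$ was defined from the $A_p$. Let $R$ be block diagonal with blocks $U_p^TU_p/n_p$. Draw the responses, independently of the $G_p$, from
\[
\tf(y|\tx_i,R)=\bbE f_0\Big(y\,\Big|\,\frac{\tx_i}{\sqrt{1-\kappa}}+\Big(\sigma^2I-\frac{\kappa R}{1-\kappa}\Big)^{1/2}G\Big).
\]
This is well defined for large $m$, since $R$ is bounded. Given $(U,A)$, the vectors $\tx_i/\sqrt{1-\kappa}-x_i$ are independent $N(0,\kappa R/(1-\kappa))$. So $(U,A,y)$ has exactly the law in Section \ref{sec:model}.

We have $\tf\ge c_0$, and the derivatives of $\tf$ of each order in $(\tx,R)$ are bounded uniformly in $m$. Moreover $\tf\to f$ locally uniformly, together with derivatives. Bounding relative entropy by $\chi^2$ divergence gives the mutual information bound
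\begin{align}\label{eq:info}
I(\tA;y|U,A)\le c_0^{-1}\sum_{i=1}^m\sum_{y\in\calY}\bbE\big(\tf(y|\tx_i,R)-f(y|x_i)\big)^2\le C\kappa m .
\end{align}
These properties persist if the link varies with $m$, with $\sigma,c_0$ fixed, and converges pointwise to $f$. The proof thus covers that case too.

\textbf{The stopping time.} Let $\Pi_t$, $0\le t\le\ell$, be the first $t$ symbols of the string formed by $y_1,\dots,y_m$ followed by the board. Give party $p$ the private observations
\[
\calZ_p=(\gamma_p,Z_p,U_p^{\mathrm v}),\qquad Z_p=\sqrt{\gamma_p}\,U_p+G,\qquad U_p^{\mathrm v}=U_p+G/\sqrt\eta,
\]
with independent noises and with $\gamma_p$ uniform on $[0,\eta]$. The protocol ignores them. Define
\[
V_p^t=\bbE[U_p|A_p,\Pi_t,\gamma_p,Z_p],\qquad \acc_p(V)=(V^TU_p+U_p^TV-V^TV)/n_p .
\]
Define $\acc_p^{\mathrm v}$ in the same way, with the validation copy $U_p^{\mathrm v}$ in place of $U_p$. The matrices $V_p^t$ have bounded entries and are independent of the noise in $U_p^{\mathrm v}$. A Gaussian union bound and \eqref{eq:scales} give
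\begin{align}\label{eq:valid}
\max_{t\le\ell}\norm{\acc_p^{\mathrm v}(V_p^t)-\acc_p(V_p^t)}=o_P(1).
\end{align}

Let $\tau_p$ be the first $t$ with $\acc_p^{\mathrm v}(V_p^t)\not\preceq\bq_p$, or $\infty$ if there is none. We have $\acc_p(V_p^0)\to M_p(0)$ in probability. Also $M_p(0)\preceq F_p(M_p(0),\bq_{-p})$, so $M_p(0)\prec\bq_p$. Thus $\bbP[\tau_p=0]\to0$. We will show that
\[
\mathcal E=\{1\le\tau_1=\min\nolimits_p\tau_p<\infty\}
\]
has vanishing probability. Put $\tau=\max\{1,\min\{\tau_1,\ell\}\}$, and let $\Pi=\Pi_\tau$. This string determines $\tau$, and it does not use $\calZ_p$ for $p\ne1$.

\textbf{The views at the stopping time.} Let $\Gamma\in\bbR^{m\times r}$ have rows $g_1(\tx_i,y_i)$. Give party 1 one more observation $Z'=\sqrt{\gamma'}(U_1,\Gamma)+G$, with a fresh $\gamma'$ uniform on $[0,\eta]$. Define
\begin{gather*}
\calF_1=\sigma(\tA_1,\Pi,\calZ_1,\gamma',Z'),\qquad\calF_p=\sigma(\tA_p,\Pi,\gamma_p,Z_p)\quad(p\ne1),\\
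\hU_p=\bbE[U_p|\calF_p],\qquad q_p=\hU_p^T\hU_p/n_p,\qquad\hG=\bbE[\Gamma|\calF_1],\qquad\psi=\hG^T\hG/m .
\end{gather*}
In the rest of this proof, $\hU_p$, $\hG$ and $q$ denote these random quantities.

Fix $v\in\bbR^r$, and let $z$ be $U_pv$ or $\Gamma v$. Let $\hat z$, $\Sigma$ and $z'$ be its mean, its covariance and an independent copy, all conditional on the corresponding view. Lemma \ref{lem:side}(i) gives $\bbE\norm\Sigma_\rmF^2\le Cm/\eta=o(m^2)$. Hence, for any $w$ determined by that view with $\norm w\le C\sqrt m$,
\begin{align}\label{eq:conc}
\bbE\ip w{z-\hat z}^2=o(m^2),\qquad\bbE\big(\ip z{z'}-\norm{\hat z}^2\big)^2=o(m^2).
\end{align}

The event $\{\Pi=\pi\}$ is an intersection of a condition $y\in\calY_\pi$ and conditions $A_p\in\mathcal A_{p,\pi}$, where $\mathcal A_{1,\pi}$ also depends on $\calZ_1$. Therefore, given $U,\tA,y$ and all the side observations, it has probability
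\begin{align}\label{eq:rect}
\mathbf 1(y\in\calY_\pi)\prod_ph_{p,\pi}(\tA_p),\qquad h_{p,\pi}(B)=\bbP_G\big[\sqrt{1-\kappa}B+\sqrt\kappa G\in\mathcal A_{p,\pi}\big].
\end{align}
Almost surely $h_{p,\Pi}$ is positive and smooth, with bounded gradient. Given these variables and $\Pi$, the matrix $G_p$ is Gaussian conditioned on a set determined by $\calF_p$. So adding $A_p$ to $\calF_p$ does not change the posterior of $U_p$. In particular, the vector $w$ in \eqref{eq:conc} may depend on $A_p$.

\begin{lemma}\label{lem:score}
The gradients $S_p=\nabla\log h_{p,\Pi}(\tA_p)$ satisfy
\[
\bbE\norm{S_p}_\rmF^4=o(m^4),\qquad\bbE\norm{S_p(U_p-\hU_p)}_\rmF^2=o(m^2),\qquad\bbE\norm{S_1^T(\Gamma-\hG)}_\rmF^2=o(m^2).
\]
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:rect} gives $S_p=\sqrt{(1-\kappa)/\kappa}\;\bbE[G_p|\calF_p]$. By Jensen's inequality, $\bbE\norm{S_p}^4\le Cm^2/\kappa^2$.

If a set has Gaussian measure $h$ and barycenter $b$, then Jensen's inequality gives $e^{\norm b^2}\le e^{\norm b^2/2}/h$. Thus $\norm{S_p}_\rmF^2\le(2/\kappa)\log(1/h)$, where $h=h_{p,\Pi}(\tA_p)$. The string $\Pi$ has at most $e^{C\ell}$ values, so $\bbE[1/h]\le e^{C\ell}$ by \eqref{eq:rect}. It follows that $\bbE\norm{S_p}_\rmF^4\le C\ell^2/\kappa^2=o(m^4)$.

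Together these bounds give $\bbE\norm{S_p^TS_p}_\rmF^2\le Cm\ell/\kappa^2$. The matrix $S_p$ is $\calF_p$-measurable. So for a column $z$ of $U_p$,
\[
\bbE\norm{S_p(z-\hat z)}^2=\bbE\tr(S_p^TS_p\Sigma)\le C\sqrt{\frac{m\ell}{\kappa^2}\cdot\frac m\eta}=Cm^2\sqrt{\frac\delta{\kappa^2\eta}}=o(m^2).
\]
The columns of $\Gamma$ are treated in the same way.
\end{proof}

\begin{lemma}\label{lem:position}
On $\mathcal E$, we have $\lambda_{\max}(q_1-\bq_1)\ge-o_P(1)$, and $\lambda_{\max}(q_p-\bq_p)\le o_P(1)$ for $p\ne1$.
\end{lemma}
\begin{proof}
Let $V=V_1^\tau$, which is determined by $\calF_1$ and $A_1$. By \eqref{eq:conc},
\[
\acc_1(V)=q_1-(\hU_1-V)^T(\hU_1-V)/n_1+o_P(1).
\]
The first claim follows from \eqref{eq:valid} and the definition of $\tau_1$.

Now let $p\ne1$. Consider three conditional laws of $U_p$. Let $\nu'$ be its law given $(\tA_p,A_p,\Pi)$, and $\nu''$ its law given $(A_p,\Pi)$. Let $\nu$ be its law given $(A_p,\Pi_{t-1})$ for deterministic $t$, evaluated at $t=\tau$. Since $\Pi$ is a function of $(A,y,\calZ_1)$, the chain rule and \eqref{eq:info} give
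\[
\bbE\log\frac{d\nu'}{d\nu''}(U_p)=I(U_p;\tA_p|A_p,\Pi)\le I(U,A,y,\calZ_1;\tA_p|A_p)\le I(\tA;y|U,A)\le C\kappa m .
\]
Suppose $\tau=t$ and the last symbol of $\Pi$ is $b$. Then $d\nu''/d\nu$ is at most the reciprocal of the probability of these two events given $(A_p,\Pi_{t-1})$. Summing over $t$ and $b$, the expectation of this reciprocal is at most $(|\calY|+2)\ell$. By Jensen's inequality, $\bbE D(\nu'\|\nu)\le C\kappa m+C\log m$.

The variable $\gamma_p$ and the noise in $Z_p$ are independent of $(U_p,\tA_p,A_p,\Pi)$. Lemma \ref{lem:side}(ii) and \eqref{eq:scales} therefore give $\bbE\norm{\hU_p-V_p^{\tau-1}}_\rmF^2=o(m)$. By \eqref{eq:conc},
\[
q_p=\acc_p(\hU_p)+o_P(1)=\acc_p(V_p^{\tau-1})+o_P(1).
\]
On $\mathcal E$ we have $\tau-1<\tau_p$, so \eqref{eq:valid} completes the proof.
\end{proof}

\subsubsection{The State Evolution Inequality}

The pair $(q,\psi)$ is bounded. In any subsequential limit in law, $q$ is a state, because $q_p\preceq\bbE[U_p^TU_p/n_p|\calF_p]$. We show that in every such limit, almost surely,
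\begin{align}\label{eq:key}
\psi\preceq\Psi_1(q)\qquad\text{and}\qquad q_1\preceq M_1(\alpha_1\psi).
\end{align}
In the next two lemmas the matrices $G_p$ and $A_p$ are integrated out, so that $\Pi$ is generated by \eqref{eq:rect}. We compare the true law $\bbP$ with a modified law $\bbP'$. The rule \eqref{eq:rect} and the functions $\hU_p,\hG,q,\psi$ of the views stay the same under $\bbP'$. We pass to further subsequences without comment.

\begin{lemma}\label{lem:row}
The first inequality in \eqref{eq:key} holds.
\end{lemma}
\begin{proof}
\emph{Removing one response.} Choose $i\in[m]$ uniformly and independently, and add it to all views. Under $\bbP'$, draw $y_i$ uniformly from $\calY$, and let the part of $Z'$ that observes row $i$ of $\Gamma$ be pure noise. Then $\Lambda=d\bbP/d\bbP'$ is $|\calY|\tf(y_i|\tx_i,R)$ times the likelihood ratio of a Gaussian shift of size $O(\sqrt\eta)$. Its integer moments are bounded, and
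\begin{align}\label{eq:tilt1}
\Lambda-|\calY|f(y_i|\tx_i)\to0\quad\text{in }L^1(\bbP').
\end{align}

Fix $p$, let $a$ be row $i$ of $\tA_p$, and let $\calG$ be generated by the rest of the view $\calF_p$. Under $\bbP'$, this row enters the joint density only through its Gaussian weight and $h_{p,\Pi}$. So condition (i) of Lemma \ref{lem:cavity} holds whenever $(z,\Theta)$ is a function of the other variables, and $s$ is row $i$ of $S_p$. Take $z=U_pv_p/\sqrt{n_p}$ for a fixed $v_p\in\bbR^r$. Condition (ii) holds with $\beta=v_p^Tq_pv_p$ and $\beta_0=\norm{v_p}^2$, by Lemma \ref{lem:score}, \eqref{eq:conc} and the law of large numbers.

Put $\omega_p=\bbE'[\tx_{i,p}|\calF_p]$. Let $H_p$ be bounded and $\calF_p$-measurable, and let $y\in\calY$. Apply Lemma \ref{lem:cavity} to one party at a time, placing the factors of the other parties in $\Theta$. We obtain
\begin{align}\label{eq:cf}
\bbE'\Big[\Big(\prod_pe^{\rmi v_p^T(\tx_{i,p}-\omega_p)}-\prod_pe^{-v_p^T(I_r-q_p)v_p/2}\Big)\mathbf 1(y_i=y)\prod_pH_p\Big]\to0 .
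\end{align}
Taking $H_p=1$ and summing over $y$ shows that $\omega$ is tight, by L\'evy's continuity theorem.

\emph{The limit laws.} Let $\zeta$ be row $i$ of $\hG$. Let $\mathsf P'$ be a limit law of $(q,\psi,\zeta,\omega,\tx_i,y_i)$ under $\bbP'$, with coordinates $(q,\psi,\zeta,\Omega,X,Y)$. Choose the $H_p$ in \eqref{eq:cf} to be complex exponentials. This shows that, under $\mathsf P'$,
\begin{align}\label{eq:resid}
X\mid(q,\psi,\zeta,\Omega,Y)\ \sim\ N(\Omega,I-q).
\end{align}
By \eqref{eq:tilt1}, the limit under $\bbP$ is $\mathsf P=|\calY|f(Y|X)\,\mathsf P'$.

\emph{Deconvolution.} Under $\bbP$, the empirical law of the pairs $(\tx_k,y_k)$, $k\in[m]$, converges in probability to the law of $X\sim N(0,I)$, $Y\sim f(\cdot|X)$. The index $i$ is independent of the data, and $(q,\psi)$ does not depend on $i$. So under $\mathsf P$ the pair $(X,Y)$ has this law and is independent of $(q,\psi)$.

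From now on, condition on $(q,\psi)$. Removing the tilt, we see that under $\mathsf P'$ the vector $X$ is $N(0,I)$, while $Y$ is uniform and independent of $X$. By \eqref{eq:resid},
\[
e^{-\norm v^2/2}=\mathsf E'[e^{\rmi v^T\Omega}|Y]\;e^{-v^T(I-q)v/2}\qquad\text{for all }v .
\]
Thus $\Omega$ is $N(0,q)$ and independent of $Y$ under $\mathsf P'$. Restoring the tilt, $(\Omega,X,Y)$ has exactly the law \eqref{eq:exp} under $\mathsf P$. By \eqref{eq:resid}, $X$ and $\zeta$ are independent given $(\Omega,Y)$ under $\mathsf P$.

\emph{Comparison.} We have $\hG^T\hG/m=\psi$, and $\hG^T\Gamma/m=\psi+o_P(1)$ by \eqref{eq:conc}. So both $\zeta\zeta^T$ and $\zeta g_1(X,Y)^T$ have conditional mean $\psi$ under $\mathsf P$. For $v\in\bbR^r$,
\[
v^T\psi v=\mathsf E\big[v^T\zeta\cdot v^T\hat g_1(\Omega,Y;q)\big]\le\sqrt{v^T\psi v}\,\sqrt{v^T\Psi_1(q)v}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:col}
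The second inequality in \eqref{eq:key} holds.
\end{lemma}
\begin{proof}
\emph{Removing one feature.} Write $n=n_1$ and $J=\alpha_1\bbE[g_1(X,Y)g_1(X,Y)^T]$. Choose $j\in[n]$ uniformly and independently, and add it to the view. Let $u$ be row $j$ of $U_1$, and let $a$ be column $j$ of $\tA_1$. Let $\tx_i^\circ,R^\circ,\Gamma^\circ$ be defined as $\tx_i,R,\Gamma$, with $u$ replaced by zero. Under $\bbP'$, generate the responses and all side observations with $u$ replaced by zero. Then $u\sim\mu_1$ is independent of all the other basic variables. Put $\xi=(\Gamma^\circ)^Ta/\sqrt n$. We claim that
\begin{align}\label{eq:tilt2}
\log\Lambda=u^T\xi-\tfrac12u^TJu+o_P(1),
\end{align}
and that $\Lambda$ has bounded integer moments.

The side observations contribute Gaussian shifts of squared norm at most $C\eta(1+\norm a^2/n)$. The responses contribute the factors $e_i=\tf(y_i|\tx_i,R)/\tf(y_i|\tx_i^\circ,R^\circ)\in[c_0,1/c_0]$. Given $(U,\tA)$ under $\bbP'$, these are independent with mean one. Taylor's formula gives
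\[
e_i-1=\frac{a_i}{\sqrt n}\,u^T\nabla_{x_1}\log\tf(y_i|\tx_i^\circ,R^\circ)+O\Big(\frac{1+a_i^2}n\Big),
\]
where both terms are conditionally centered. The sum of the remainders thus tends to zero in $L^2$. Under $\bbP'$ the vector $a$ is independent of $(U,\tx^\circ,y)$, and $\tf\to f$ with derivatives. Hence $\sum_i(e_i-1)=u^T\xi+o_P(1)$, $\sum_i(e_i-1)^2=u^TJu+o_P(1)$ and $\sum_i|e_i-1|^3=o_P(1)$. This proves \eqref{eq:tilt2}.

The Lipschitz bound $|e_i-1|\le C(|a_i|/\sqrt n+1/n)$ gives $\bbE'[\Lambda^k|U,\tA]\le\exp(C_k(1+\norm a^2/n))$. The expectation of this bound stays bounded as $m\to\infty$. In particular, $o_P(1)$ has the same meaning under both laws.

\emph{The limit laws.} Apply Lemma \ref{lem:cavity} with $z=\Gamma^\circ v/\sqrt n$, $\beta=\alpha_1v^T\psi v$ and $\beta_0=v^TJv$. Condition (i) holds as before, and $s$ is column $j$ of $S_1$. With $\Gamma$ in place of $\Gamma^\circ$, condition (ii) follows from Lemma \ref{lem:score}, \eqref{eq:conc} and the law of large numbers. The replacement is harmless, because $\norm{\Gamma-\Gamma^\circ}_\rmF\le C\norm a/\sqrt n$ and
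\[
\bbE\big[\norm s^2\norm a^2\big]/n^2\le\bbE\big[\norm{S_1}_\rmF^2\norm{\tA_1}^2\big]/n^3\to0 .
\]
Put $b=\bbE'[\xi|\calF_1]$, and let $\zeta$ be row $j$ of $\hU_1$. As in Lemma \ref{lem:row}, $(q_1,\psi,\zeta,b,\xi,u)$ has a limit law $\mathsf P'$. Under it, $u\sim\mu_1$ is independent of the rest, and
\begin{align}\label{eq:resid2}
\xi\mid(q_1,\psi,\zeta,b)\ \sim\ N(b,J-\alpha_1\psi).
\end{align}
By \eqref{eq:tilt2} and uniform integrability, the limit under $\bbP$ is $\mathsf P=e^{u^T\xi-u^TJu/2}\,\mathsf P'$.

\emph{Deconvolution.} Let $\Xi=\tA_1U_1/\sqrt n$. Under $\bbP$ and given $(U,\tx,y)$, Gaussian conditioning yields the equality in law
\[
\tA_1^T\Gamma/\sqrt n=U_1(U_1^TU_1)^{-1}\Xi^T\Gamma+(I-P_{U_1})G^T\Gamma/\sqrt n .
\]
Here $\Gamma^T\Gamma/n\to J$, and $\Xi^T\Gamma/m\to0$ because $\bbE[g_1(X,Y)|X]=0$. So the empirical law of the rows of $(U_1,\tA_1^T\Gamma/\sqrt n)$ converges in probability to $\mu_1\otimes N(0,J)$. Next, Taylor's formula and the law of large numbers under $\bbP'$ give
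\[
\xi-\frac{\Gamma^Ta}{\sqrt n}=-\frac1n\sum_ia_i^2\,\partial_{x_1}g_1(\tx_i^\circ,y_i)\,u+o_P(1)=Ju+o_P(1),
\]
since $\bbE[\partial_{x_1}g_1]=-\bbE[g_1g_1^T]$. Hence, under $\mathsf P$, the pair $(u,\xi)$ is independent of $(q_1,\psi)$, and $\xi|u\sim N(Ju,J)$.

Condition on $(q_1,\psi)$, and put $Q=\alpha_1\psi$. Removing the tilt gives $\xi\sim N(0,J)$ under $\mathsf P'$. Dividing characteristic functions in \eqref{eq:resid2} gives $b\sim N(0,Q)$. After $\xi$ is integrated out, the density of $(u,b,\zeta)$ under $\mathsf P$ with respect to $\mathsf P'$ is $e^{u^Tb-u^TQu/2}$. So under $\mathsf P$ we have $b|u\sim N(Qu,Q)$, and $u$ and $\zeta$ are independent given $b$.

\emph{Comparison.} By \eqref{eq:conc}, both $\zeta\zeta^T$ and $\zeta u^T$ have conditional mean $q_1$ under $\mathsf P$. Therefore
\[
v^Tq_1v=\mathsf E\big[v^T\zeta\cdot v^T\hat u_1(b;Q)\big]\le\sqrt{v^Tq_1v}\,\sqrt{v^TM_1(Q)v}. \qedhere
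\]
\end{proof}

\textbf{We can now prove Theorem \ref{thm:converse}.} Suppose $\bbP[\mathcal E]\ge c>0$ along a subsequence, and take a limit law of $(q,\psi)$. By Lemma \ref{lem:position}, it gives mass at least $c$ to the closed set on which $q_1\not\prec\bq_1$ and $q_p\preceq\bq_p$ for all $p\ne1$. On this set, \eqref{eq:key} and monotonicity give
\[
q_1\preceq F_1(q)\preceq F_1(q_1,\bq_{-1})\quad\text{almost surely}.
\]
This contradicts the definition of a barrier, so $\bbP[\mathcal E]\to0$. The argument applies to each party. Thus all $\tau_p$ are infinite with probability tending to one.

Let $V=V_p^\ell$. By \eqref{eq:valid}, $\tr\acc_p(V)\le\tr\bq_p+o_P(1)$. Apply Lemma \ref{lem:side}(i) with $\mathcal H=\sigma(A_p,\Pi_\ell)$. As in \eqref{eq:conc}, both $V^T(U_p-V)/n_p$ and $W_p^T(U_p-V)/\sqrt{n_p}$ are $o_P(1)$. Consequently,
\[
\frac{\norm{W_p^TU_p}_\rmF^2}{n_p}\le\frac{\norm V_\rmF^2}{n_p}+o_P(1)=\tr\acc_p(V)+o_P(1)\le\tr\bq_p+o_P(1).
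\]
The theorem follows from \eqref{eq:d}. \qed

\subsection{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:stream}}

Every posterior in the definition of $M_p$ has the same support as $\mu_p$, and hence a nonsingular covariance. So $q^*\prec I$, and $q^*+\theta w$ is a state for small $\theta$.

\begin{lemma}\label{lem:near}
Under stability and condition (a), $\bq=q^*+\theta w$ is a barrier for all small $\theta>0$.
\end{lemma}
\begin{proof}
Iterate $F_p(\cdot,\bq_{-p})$ from $I_r$. The iterates decrease to a fixed point $Q_\theta$. It dominates every $q_p$ with $q_p\preceq F_p(q_p,\bq_{-p})$, including $q_p^*$. By continuity and (a), $Q_\theta\to q_p^*$ as $\theta\to0$. Let $t\ge0$ be minimal with $Q_\theta\preceq q_p^*+tw_p$, so that $t\to0$. If $t\ge\theta$, then
\[
Q_\theta=F_p(Q_\theta,\bq_{-p})\preceq F_p(q^*+tw)\prec q_p^*+tw_p,
\]
contrary to minimality. Hence $t<\theta$ and $Q_\theta\prec\bq_p$.
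\end{proof}

\begin{lemma}\label{lem:sites}
Suppose $F(\bq)\prec\bq$. If each feature type is divided among a sufficiently large fixed number $N$ of sites, then the conclusion of Theorem \ref{thm:converse} holds for $\bq$.
\end{lemma}
\begin{proof}
Treat the sites $(p,l)$ as feature types. The link depends on $\sum_l\sqrt{n_{p,l}/n_p}\,x_{p,l}$. It is regular with the same $\sigma$ and $c_0$, and the weights converge to $N^{-1/2}$. As noted after \eqref{eq:info}, Theorem \ref{thm:converse} applies.

A site has sample ratio $N\alpha_p$ and score $g_p/\sqrt N$. Its state evolution map is therefore $F_p$, evaluated at the averages $N^{-1}\sum_lq_{p',l}$, $p'\in[K]$. Assign $\bq_p$ to each site of type $p$. Changing the state of one site moves these averages by at most $1/N$. For large $N$ the value of $F_p$ stays strictly below $\bq_p$, so this assignment is a barrier.

Let $W_{p,l}$ have $r$ orthonormal columns whose span contains the range of block $l$ of $W_p$. The range of $W_p$ lies in the direct sum of these spans. Hence $\norm{W_p^TU_p}_\rmF^2\le\sum_l\norm{W_{p,l}^TU_{p,l}}_\rmF^2$. Sum the bounds of Theorem \ref{thm:converse} over the sites.
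\end{proof}

\textbf{We now prove Theorem \ref{thm:exact}.} The upper bound is Proposition \ref{pro:amp}. In case (b), the sites publish their terms of each matrix product and their rounded blocks of $\hU_p$, which still takes $O(m)$ bits.

For the lower bound, take $\bq=q^*+\theta w$ with $\theta$ so small that $\tr\bq_p<\tr q^*_p+\varepsilon/2$. Theorem \ref{thm:converse} and Lemma \ref{lem:near}, or Lemma \ref{lem:sites}, apply to every sequence with $L=o(m^2)$. If no $c>0$ worked, there would be violating protocols with $L\le m_k^2/k$ along some sequence $m_k\to\infty$. This is a contradiction. \qed

\textbf{We now prove Corollary \ref{cor:stream}.} Divide each feature type into $N$ consecutive blocks. The sites simulate the algorithm by writing its memory on the board after each block. This costs $KN$ times passes times memory, which is $o(m^2)$. Apply Lemma \ref{lem:sites}. If $q^*$ is stable, let $\bq$ decrease to $q^*$. \qed

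\subsection{Proof of Theorem \ref{thm:select}}

\begin{lemma}\label{lem:psi}
For a purely joint link with $\lambda>0$, we have $cq_2\le\Psi_1(q)\le Cq_2$, and $\Psi_1(q)=(\lambda+o(1))q_2$ as $q\to0$. The same holds with the indices exchanged.
\end{lemma}
\begin{proof}
Let $\phi_k$ be the orthonormal Hermite polynomials. Since the link is purely joint,
\[
f(y|x)=\bbP[Y=y]+\sum_{k,l\ge1}c_{kl}(y)\phi_k(x_1)\phi_l(x_2).
\]
Conditional expectation given $\Omega$ yields $\partial_1f_q(y|\Omega)=c_{11}(y)\Omega_2+E_y$. The two terms are orthogonal, and
\[
\bbE E_y^2=\sum_{(k,l)\ne(1,1)}k\,c_{kl}(y)^2q_1^{k-1}q_2^l\le Cq_2\max\{q_1,q_2\}.
\]
Now $\Psi_1(q)=\sum_y\bbE[(\partial_1f_q)^2/f_q]$ and $c_0\le f_q\le1$, which gives the two bounds. As $q\to0$, we have $f_q(y|\Omega)\to\bbP[Y=y]$ in probability. Dominated convergence gives $\Psi_1(q)/q_2\to\sum_yc_{11}(y)^2/\bbP[Y=y]=\lambda$.
\end{proof}

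For the sparse prior, Bayes' rule gives
\[
M_p(\rho\theta)=\bbE\Big[\frac{\rho T}{1-\rho+\rho T}\Big],\qquad T=e^{\sqrt\theta G+\theta/2}.
\]
Since $\bbE T=e^\theta$ and $\bbP[T\ge e^{\theta/2}]\geq1/2$,
\begin{align}\label{eq:M}
\tfrac14\min\{1,\rho e^{\theta/2}\}\le M_p(\rho\theta)\le\frac{\rho e^\theta}{1-\rho}.
\end{align}
As $\rho\to0$, we have $M_p(\rho\theta)/\rho\to e^\theta$ uniformly for bounded $\theta$, and $M_p(s)\to1$ for each fixed $s>0$.

\textbf{Part (a).} We claim that $F_p(\rho t,\rho t)>\rho t$ whenever $0\le\rho t<1/4$. Lemma \ref{lem:psi} and \eqref{eq:M} prove this for $t$ above a constant $t_1$ that does not depend on $\rho$. On $[0,t_1]$, the ratio $F_p(\rho t,\rho t)/\rho$ converges uniformly to $e^{\alpha\lambda t}$. This exceeds $t$ because $\alpha\lambda>1/e$, so the claim holds for small $\rho$.

By monotonicity, every fixed point has $\min\{q_1,q_2\}\ge1/4$. Thus $q_p^*\ge M_p(c\alpha/4)$, which tends to one as $\rho\to0$. Apply Proposition \ref{pro:amp}.

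\textbf{Part (b).} We check that $(e\rho,e\rho)$ is a barrier. By Lemma \ref{lem:psi} and \eqref{eq:M}, $F_1(q_1,e\rho)\le C_1\rho$ for all $q_1$, with $C_1$ independent of $\rho$. So $F_1(q_1,e\rho)<q_1$ when $q_1>C_1\rho$. When $e\rho\le q_1\le C_1\rho$, the same bounds give
\[
F_1(q_1,e\rho)\le\rho\exp(e\alpha\lambda+o(1))<e\rho\le q_1
\]
for small $\rho$. The argument for party 2 is identical. Apply Theorem \ref{thm:converse}.

\textbf{Part (c).} Party 2 sends its matrix after independent unbiased rounding to integers, which takes $O(n^2)$ bits with probability tending to one. Let $b_i$ be the rounded rows, and let $a_i$ be the rows of $A_1$. Party 1 forms the proxy of \cite{LWCB},
\[
\widehat X=\frac1m\sum_i\chi(y_i)a_ib_i^T,\qquad\chi(y)=\bbE[X_1X_2|Y=y].
\]
Given the embeddings, its mean is $(\lambda+o_P(1))\,U_1U_2^T/(\norm{U_1}\norm{U_2})$. Party 1 maximizes $w_1^T\widehat Xw_2$ over normalized indicator vectors of sets of size at most $2\rho n$, and publishes the maximizer. The true pair is a candidate with probability tending to one.

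There are $\exp(O(n\rho\log(1/\rho)))$ candidates. For each of them, the summands are independent and uniformly subexponential. Bernstein's inequality and a union bound give a uniform deviation of $O(\sqrt{\rho\log(1/\rho)/\alpha})$ from the mean. So the product of the two correlations of the maximizer with the truth is at least $1-O(\sqrt{\rho\log(1/\rho)})$, with probability tending to one. This proves (c). \qed

\section{Scope of the Conditions}

Any finite-valued link becomes regular after arbitrarily small Gaussian noise is added to its input and its output is resampled uniformly with arbitrarily small probability. The input noise is used to construct $\tA_p$. We do not claim the converse for noiseless links or for non-Gaussian features. The constant $c$ in Theorem \ref{thm:exact} comes from a compactness argument and is not explicit.

Some condition like (a) or (b) is needed, because local computation is free. For instance, a single party that holds all the features attains the Bayes error without communicating. When there are few parties and (a) fails, Theorem \ref{thm:converse} still applies to every barrier, but we do not know the exact optimal error.

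Finally, symmetry can make $q^*=0$ an unstable fixed point. Lemma \ref{lem:sites} then still bounds the error in terms of any state with $F(\bq)\prec\bq$. A matching protocol would need an informative initialization, which we have not analyzed.

\end{document}
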